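\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\def\qed{\vrule height8pt width3pt depth0pt}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\cov{{\mathrm{cov}}}
\def\var{{\mathrm{var}}}
\def\dist{{\mathrm{dist}}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newenvironment{proof}{\noindent{\it Proof.} }{\qed\vskip0.05in}

\begin{document}

\title{Optimal splits inflate the dimension\\ in tree-structured vector quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case rate is determined for the tree-structured quantizer that divides
each cell by an exactly optimal 2-means clustering. On data of Assouad dimension
$d$, this quantizer behaves as if the dimension were $2d$. On data of covering
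dimension $d$, it behaves as if the dimension were $\max(2d,\, d+d^2/2)$. Both
exponents are sharp. For a random projection tree the corresponding quantity
grows only linearly in $d$.
\end{abstract}

\section{Introduction}

Let $P$ be a distribution whose support can be covered by about $t^{-d}$ sets of
diameter $t$, for every $t$. Then $k$ well-placed codewords quantize $P$ with
mean squared error $O(k^{-2/d})$, whatever the dimension of the surrounding space.
A tree-structured quantizer tries to find such codewords by repeatedly cutting a
cell in two and representing each final cell by its mean.

Dasgupta and Freund \cite{DF08} cut along random directions, and obtain error
$k^{-1/O(d)}$ under a covariance-based notion of intrinsic dimension. They point
to an obvious candidate for improving their scheme, which is to give each cell the
split that reduces the error the most. They set it aside for a computational
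reason: finding that split is the 2-means problem, which they prove to be NP-hard.
This leaves open what is being given up. If optimal splits came for free, what
rate would they deliver?

We answer this for the two standard metric notions of dimension. Say that a
method has {\it effective dimension} $\gamma$ on a class of distributions if
$2/\gamma$ is the supremum of the exponents $\alpha$ for which its error is
$O(k^{-\alpha})$ on every member of the class.

\begin{center}
\begin{tabular}{l|c|c}
effective dimension & Assouad dimension $d$ & covering dimension $d$ \\ \hline
best tree of hyperplane splits & at most $d$ & at most $d$ \\
random projection tree & $O(d+1)$ & $O(d+1)$ \\
tree of optimal splits & exactly $2d$ & exactly $\max(2d,\ d + d^2/2)$
\end{tabular}
\end{center}

The last row is the contribution of this paper. Optimal splits miss the rate
$k^{-2/d}$ for every $d>0$. For large covering dimension, their worst-case exponent
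is smaller than that of random splits by a factor of order $d$. The lower bounds
hold however ties are broken and however the tree is grown or pruned.

There are two separate causes. A large variance spread over many directions
offers no single good split, so the tree first works through fine detail that
hardly matters. And a light part of the distribution has little say in where the
early hyperplanes go, so it can be shredded long before its turn comes. The
matching upper bound shows that no other effect costs more than these two.

\section{Detailed overview}

\subsection{Two notions of intrinsic dimension}

Throughout, $P$ is a distribution on $\R^D$ or on the Hilbert space $\ell_2$,
with compact support $S$ of diameter at most $1$. No constant depends on $D$.

\begin{defn}
Let $d>0$ and $A \geq 1$. We say $P$ has {\it covering dimension} $(d,A)$ if, for
all $0<t\leq 1$, the set $S$ can be covered by at most $At^{-d}$ sets of diameter at
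most $t$. It has {\it Assouad dimension} $(d,A)$ if, for all $0<t\leq R$, every
subset of $S$ of diameter at most $R$ can be covered by at most $A(R/t)^d$ sets of
diameter at most $t$.
\end{defn}

The second condition implies the first. It is the form of doubling dimension in
which the exponent is kept apart from the constant, as it must be when exact
rates are at stake.

\subsection{2-means trees}

For a set $C$ of positive probability, write $p(C)$ for that probability and
$\mu(C)$ for the mean of $P$ on $C$. Its error with $j$ centers is
$$ e_j(C) \ = \ \min_{|Z| \leq j} \int_C \dist(x,Z)^2 \, dP(x) .$$
The minimum exists because the closed convex hull of $S$ is compact. We abbreviate
$e_1$ to $e$. If $C$ is split into $C_1,C_2$, with masses $p_1,p_2$ and means
$\mu_1,\mu_2$, then
\begin{equation}
e(C) - e(C_1) - e(C_2) \ = \ \sum_{i=1,2} p_i \|\mu_i - \mu(C)\|^2 \ = \ w r^2,
\qquad w = \frac{p_1p_2}{p_1+p_2}, \quad r = \|\mu_1-\mu_2\| ,
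\label{eq:gain}
\end{equation}
as in Lemma 7 of \cite{DF08}. This is the {\it gain} of the split. The largest
possible gain is $g(C) = e_1(C) - e_2(C)$, and a split that achieves it is
{\it optimal}. Cells of zero error are never split.

A {\it 2-means tree} is any finite tree of optimal splits whose root is the whole
space. Its error is the sum of $e(L)$ over its leaves $L$. One natural way to
grow such a tree is the following.

\begin{quote}
{\sc GreedyTree}$(P,k)$

Start with a single leaf.

While there are fewer than $k$ leaves and the error is positive: choose a leaf $C$
with the largest $g(C)$, and split it optimally.
\end{quote}

\subsection{Main result}

\begin{thm}
Fix any $d, \epsilon > 0$. There are constants $A$ and $c_0>0$ for which the
following hold.
\begin{enumerate}
\item[(a)] There is a distribution on $\ell_2$ of covering dimension $(d,A)$ on
which, for all $k$, every 2-means tree with $k$ leaves has error at least
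$c_0 \, k^{-2/(d+d^2/2) - \epsilon}$.
\item[(b)] There is a distribution on $\ell_2$ of Assouad dimension $(d,A)$ on
which, for all $k$, every 2-means tree with $k$ leaves has error at least
$c_0 \, k^{-1/d - \epsilon}$.
\end{enumerate}
For any one value of $k$, the same bounds are attained by finitely supported
distributions on $\R^D$. In (b), $D = O(\log k)$ suffices.
\label{thm:lower}
\end{thm}

\begin{thm}
Suppose that $P$ has covering dimension $(d,A)$ and $\gamma = \max(2d,\, d+d^2/2)$,
or that $P$ has Assouad dimension $(d,A)$ and $\gamma = 2d$. For every $\epsilon>0$,
the error of {\sc GreedyTree}$(P,k)$ is at most $K k^{-2/\gamma + \epsilon}$, where
$K$ depends only on $d$, $A$ and $\epsilon$.
\label{thm:upper}
\end{thm}

For integer $d$, the exponent $\max(2d,\, d+d^2/2)$ is also exact for data on
Lipschitz images of $[0,1]^d$ in $\ell_2$. After scaling, such an image has covering
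dimension $d$. In the other direction, Balka and Keleti \cite{BK24} show that a compact
metric space $Y$ is a Lipschitz image of a compact subset of a compact metric space
$X$ whenever the Hausdorff dimension of $X$ exceeds the upper box dimension of $Y$.
By Kirszbraun's extension theorem, our examples of any dimension $d'<d$ therefore
lie on Lipschitz images of $[0,1]^d$. For instance, on curves of finite length the
worst-case exponent of the 2-means tree is $1$, although error $O(k^{-2})$ is
attainable. We do not determine the exponent when the curvature is also bounded.

\subsection{The comparison with random splits}

The random projection (RP) tree of \cite{DF08} splits a cell at the median of a
random projection. The exception is a cell whose squared diameter exceeds $c$ times
its average squared interpoint distance, which is split at the median distance from
the mean. We take $c>4$, as the analysis in \cite{DF08} requires, and break ties at
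random so that every split halves the mass. The first two rows of the table come
from the following proposition, whose short proof is in Appendix II.

\begin{prop}
Let $P$ be a distribution on $\R^D$ of covering dimension $(d,A)$.
\begin{enumerate}
\item[(a)] The RP tree with $k = 2^\ell$ leaves has expected error
$O(k^{-c_1/(d+1)})$, where $c_1>0$ depends only on $c$.
\item[(b)] For every $\epsilon>0$, some tree of hyperplane splits with at most $k$
leaves has error $O(k^{-2/d+\epsilon})$.
\end{enumerate}
\label{prop:random}
\end{prop}

By (b), the loss in Theorem~\ref{thm:lower} is due to the splitting rule, and is not
forced by the tree structure.

\subsection{Related work}

\subsubsection*{Tree-structured quantization}

Building a codebook by recursive two-center clustering goes back to Buzo, Gray,
Gray and Markel \cite{BGGM80}. Greedy growing \cite{RG91} and optimal pruning
\cite{CLG89} are standard refinements, and Nobel \cite{N97} showed that a class of
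growing procedures drives the error to zero. In clustering the method is called
bisecting $k$-means. Wang and Moseley \cite{WM20} analyze it under a different,
hierarchical objective.

\subsubsection*{Adapting to intrinsic dimension}

The closest earlier result is due to Verma, Kpotufe and Dasgupta \cite{VKD09}. They
show that optimal 2-means splits share the per-split guarantee of \cite{DF08} on
cells of low covariance dimension. That hypothesis concerns the cells the tree
happens to produce, and the guarantee leaves the constant in the exponent open.
For Assouad dimension, guarantees are known for a variant of the RP tree with
perturbed split points \cite{DF08b,DK10}. We know of no earlier work that
identifies the exponent of the 2-means tree under either metric notion, or shows
that it falls short of $2/d$.

\subsubsection*{Sources of the techniques}

Lemma~\ref{lemma:exchange} is the exchange criterion behind Hartigan's method,
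applied to a set in place of a point. Telgarsky and Vattani \cite{TV10} observed
that this criterion forces gaps between clusters. Misleading a greedy rule with
variables that look useful but are not is a familiar device in lower bounds for
decision tree heuristics; see Blanc, Lange and Tan \cite{BLT20}. The count in
Lemma~\ref{lemma:few} is an instance of Kraft's inequality.

\section{A 2-means tree inflates intrinsic dimension}

\subsection{Recognizing an optimal split}

To prove Theorem~\ref{thm:lower} we must identify the optimal splits of many cells.
Let $X$ be drawn from $P$ conditioned on a cell $C$, and describe a split by a
nonconstant function $f$ of $X$ with values $\pm 1$. Then (\ref{eq:gain}) can be
rewritten as
\begin{equation}
\frac{\mbox{gain of $f$}}{p(C)} \ = \ \frac{\|\cov(X,f)\|^2}{\var(f)},
\qquad \mbox{where } \cov(X,f) = \E[(X - \E X) f].
\label{eq:cov}
\end{equation}
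We also need to know that well separated groups are split from each other. Routine
proofs such as this one are collected in Appendix I.

\begin{lemma}
Suppose the support of a cell is $U \cup V$, where $U$ and $V$ have positive mass,
have diameter at most $\delta$, and are more than $4\delta$ apart. If
$e(U)+e(V) \leq \delta^2 \min(p(U),p(V))$, then $(U,V)$ is the only optimal split.
\label{lemma:peel}
\end{lemma}

\subsection{A simplex hidden behind a cube}

The building block for part (a) is the distribution $Q$ of
$$ X \ = \ (\sigma \mathbf{e}_I,\ \rho \xi_1, \ldots, \rho \xi_m) \ \in \ \R^M \times \R^m,
\qquad \rho = 2\sigma/\sqrt{M}. $$
Here $M \geq 2$, the vector $\mathbf{e}_I$ is a uniformly random coordinate vector
of $\R^M$, the $\xi_i$ are uniform signs, and all are independent. There are
$N = M2^m$ points.

\begin{lemma}
Any 2-means tree for $Q$ with at most $N/2$ leaves has error at least $\sigma^2/4$.
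\label{lemma:block}
\end{lemma}
\begin{proof}
Consider a cell obtained by fixing some, but not all, of the signs. Its covariance
has eigenvalue $\rho^2$ on the coordinates of the free signs. All other eigenvalues
are at most $\sigma^2/M < \rho^2$. For a suitable unit vector $v$, the ratio
(\ref{eq:cov}) equals
$$ \cov(v \cdot X, f)^2/\var(f) \ \leq \ \var(v \cdot X) \ \leq \ \rho^2 .$$
Equality holds exactly when $v$ is supported on the free signs and $f$ is an affine
function of $v \cdot X$. Since $f$ takes two values, this means that $f$ is a single
free sign or its negative. So along every path, all $m$ signs are fixed before the
simplex is touched.

Take a leaf with $n_L$ points. If it is the product of the simplex and a subcube,
its error is at least $\sigma^2 (1-1/M)\, n_L/N$. Otherwise it is a subset of one
copy of the simplex, and its error is $\sigma^2 (n_L-1)/N$. Both quantities are at
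least $\sigma^2 (n_L-1)/(2N)$. Now sum over the leaves.
\end{proof}

To get one distribution that is bad for all $k$, we line up a sequence of blocks.
For $n \geq n_0$, where $n_0$ is large in terms of $d$, block $n$ has
$$ \sigma = 2^{-n^2}, \qquad M = \lfloor 2^{-n} (2\sigma)^{-d} \rfloor, \qquad
m = \max \{ m' : M2^{m'} \leq 2^{-n} (n^2\rho)^{-d} \}. $$
As $n \to \infty$ we have $M = \sigma^{-d+o(1)}$ and $\rho = \sigma^{1+d/2+o(1)}$.
Hence $m = \Theta(n^2)$, and the number of points is
\begin{equation}
N_n \ = \ \sigma^{-(d+d^2/2)+o(1)}.
\label{eq:Nn}
\end{equation}
Each copy of the cube has diameter $2\rho\sqrt{m} \leq n^2\rho$, and the block has
diameter at most $2\sigma$. So the block is covered by one set of diameter $t$ if
$t \geq 2\sigma$, by $M$ such sets if $t \geq n^2\rho$, and by $N_n$ in any case.
For every $t$, at most $1 + 2^{-n}t^{-d}$ sets are needed.

Shift block $n$ by $10^{-n}$ along an axis orthogonal to all the blocks, and give it
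mass $2^{n_0-1-n}$. Call the mixture $P$. The blocks with $2 \cdot 10^{-n} \leq t$
together have diameter at most $t$. The other $O(\log(2/t))$ blocks need
$O(\log (2/t)) + t^{-d}$ sets in all. Thus $P$ has covering dimension $(d,A)$ for
some $A$.

Suppose a cell consists of blocks $n, n+1, \ldots$, and let $U$ be block $n$ and $V$
the rest. These have equal mass, have diameter at most $\delta = 10^{-n}/5$, and are
at least $0.9 \cdot 10^{-n}$ apart. The error of a set is at most half its mass times
its squared diameter, so Lemma~\ref{lemma:peel} applies. The blocks are therefore
split off intact, one at a time.

Given $k$, take the least $n \geq n_0$ with $N_n \geq 2k$. By (\ref{eq:Nn}),
$N_n = k^{1+o(1)}$. In a 2-means tree with $k$ leaves, block $n$ is either inside a
leaf or the root of a subtree. In both cases Lemma~\ref{lemma:block} shows that it
contributes error at least
$$ 2^{-n}\sigma^2/4 \ = \ k^{-2/(d+d^2/2) - o(1)} .$$
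This proves Theorem~\ref{thm:lower}(a). Block $n$ on its own is the finitely
supported example.

\subsection{Light generations are cut by heavy ones}

The simplex is not available when the Assouad dimension is bounded. The second
example instead has a sequence of {\it generations}, each much lighter than the last.
Every generation straddles the hyperplanes that split the earlier ones. It does so
by a margin small enough to keep the dimension low, and just large enough that
those hyperplanes remain optimal.

Let $b$ be an integer, large in terms of $d$ and $\epsilon$, and put
$$ \omega = 2^{-b/d}, \qquad \lambda = \omega/20, \qquad \theta = \lambda/b^3 .$$
Draw a generation $H \in \{0,1,2,\ldots\}$ with $\P[H=h]$ proportional to $\theta^h$,
and independent uniform signs $\xi_{j,i}$ for $j \geq 0$ and $1 \leq i \leq b$. Let
$P$ be the distribution of the vector
$$ X_{j,i} \ = \ \left\{ \begin{array}{ll}
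20^{-H} \omega^{H-j} \, \xi_{j,i}/i & \mbox{if $j \leq H$} \\
0 & \mbox{if $j > H$.} \end{array} \right. $$
Everything below remains valid if $H$ is conditioned to be at most some $h_{\max}$.
Since $\omega \leq 1/2$,
\begin{equation}
20^{-H} \ \leq \ \|X\| \ \leq \ 2 \cdot 20^{-H}.
\label{eq:norm}
\end{equation}
The support has diameter at most $4$. We ignore the rescaling that makes this $1$.

\begin{lemma}
$P$ has Assouad dimension $(d,A)$, where $A$ depends only on $d$ and $b$.
\label{lemma:assouad}
\end{lemma}

A {\it cell of type $(h,i)$}, for $1 \leq i \leq b+1$, is obtained by requiring
$H \geq h$ and fixing all signs $\xi_{j,i'}$ with $j<h$, together with
$\xi_{h,1}, \ldots, \xi_{h,i-1}$. The root has type $(0,1)$.

\begin{lemma}
For $i \leq b$, the only optimal split of a cell of type $(h,i)$ is by the sign
$\xi_{h,i}$.
\label{lemma:bit}
\end{lemma}
\begin{proof}
Condition on the cell and multiply all coordinates by $i \cdot 20^h$. By
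(\ref{eq:norm}) the diameter is now at most $4b$. Let $u = H-h$, so that
$\P[u \geq 1] \leq \theta$ and $\P[u = n] \leq \theta^n$. Coordinate $(h,i)$ is
$a\xi$, where $a = \lambda^u$ and $\xi = \xi_{h,i}$. Collect the other coordinates in
$Z$. The sign $\xi$ is independent of $(Z,a)$, and for $f = \xi$ the ratio
(\ref{eq:cov}) equals
$$ G \ = \ (\E a)^2, \qquad \mbox{where } 1-\theta \leq \E a \leq 1 .$$

We need two estimates. On the event $u=0$, the vector $Z$ is its conditional mean
$z_0$ plus independent signs of size at most $b/(b+1)$ on distinct coordinates.
So for every unit vector $v$,
\begin{equation}
\var(v \cdot Z) \ \leq \ \E\left[(v \cdot (Z - z_0))^2\right]
\ \leq \ \left( \frac{b}{b+1} \right)^2 + 16b^2\theta \ < \ G,
\label{eq:varZ}
\end{equation}
because $\theta$ is exponentially small in $b$. Also,
$$ \eta \ := \ \E\left[a^{-1} {\bf 1}(u \geq 1)\right]
\ \leq \ \sum_{n \geq 1} (\theta/\lambda)^n \ \leq \ 2/b^3 .$$

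Write an arbitrary split as $f = f_0 + \xi f_1$, where $f_0$ and $f_1$ are functions
of $(Z,a)$. At each point one of them is $0$ and the other is $\pm 1$. Then
$$ \|\cov(X,f)\|^2 = \|\cov(Z,f_0)\|^2 + (\E[a f_1])^2, \qquad
\var(f) = \var(f_0) + \E[f_1^2] = 1 - (\E f_0)^2 .$$
Let $\alpha = \E[a f_0^2]$. There are three cases.

If $\alpha = 0$, the ratio (\ref{eq:cov}) is $(\E[a f_1])^2$. This is less than $G$
unless $f = \pm \xi$.

If $\alpha \geq 1/10$, Cauchy-Schwarz and $a \leq 1$ give
$$ (\E[a f_1])^2 \ \leq \ \E[f_1^2] \, \E[a f_1^2]
\ = \ \E[f_1^2] \, (\E a - \alpha) \ \leq \ 0.9 \, \E[f_1^2] .$$
By (\ref{eq:varZ}), $\|\cov(Z,f_0)\|^2 \leq G' \var(f_0)$ for some $G'<G$. The ratio
is at most $\max(0.9, G') < G$.

Finally, suppose $0<\alpha<1/10$. We bound three terms. First,
$$ (\E[a f_1])^2 \ \leq \ (\E a - \alpha)^2 \ \leq \ G - 1.8\alpha .$$
Second, $|\E f_0| \leq \E[f_0^2] \leq \alpha + \sqrt{\alpha\eta}$, where we use $a=1$
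on the event $u=0$ and Cauchy-Schwarz on its complement. Hence
$(\E f_0)^2 \leq 0.2\alpha$. Third, for every unit vector $v$,
$$ \cov(v \cdot Z, f_0)^2
\ \leq \ \alpha \, \E\left[ \frac{(v \cdot (Z - \E Z))^2}{a} \right]
\ \leq \ \alpha \left( \var(v \cdot Z) + 16b^2\eta \right) \ \leq \ 1.1\alpha .$$
Therefore $\|\cov(X,f)\|^2 \leq G - 0.7\alpha$, whereas
$G \var(f) \geq G - 0.2\alpha$. The ratio is again less than $G$.
\end{proof}

A cell of type $(h,b+1)$ consists of a single point $U$ of generation $h$ and a
lighter set $V$ of later generations. By (\ref{eq:norm}), $V$ has diameter at most
$\delta = 20^{-h}/5$ and is at least $0.9 \cdot 20^{-h}$ away from $U$.
Lemma~\ref{lemma:peel} shows that the next split separates them, and $V$ is a cell
of type $(h+1,1)$.

So every split is forced. Given $k$, let $h = \lceil (\log_2 2k)/b \rceil$. There are
$2^{bh} \geq 2k$ cells of type $(h,1)$. A 2-means tree with $k$ leaves splits fewer
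than half of them, and each of the others lies inside a leaf. Coordinate $(h,1)$
alone gives each such cell an error of at least $2^{-bh} \, \P[H=h] \, 20^{-2h}$. The
error of the tree is thus at least
$$ \frac{1-\theta}{2} \left( \frac{\theta}{400} \right)^h
\ = \ \frac{1-\theta}{2} \left( \frac{2^{-b/d}}{(20b)^3} \right)^h
\ \geq \ c_0 \, k^{-1/d \, - \, 3\log_2(20b)/b} .$$
Taking $b$ large proves Theorem~\ref{thm:lower}(b). The choice $h_{\max} = h$ gives a
finitely supported example in dimension $b(h+1) = O(\log k)$.

\section{The inflation goes no further}

\subsection{Proof outline}

We prove both cases of Theorem~\ref{thm:upper} together. Put $\nu = d$ for covering
dimension and $\nu = 0$ for Assouad dimension, so that
$$ \gamma = \kappa d, \qquad \mbox{where } \kappa = \max(2,\ 1+\nu/2) .$$
Fix an integer $J \geq 2$, which will be chosen at the end. The constants in
$O(\cdot)$ depend only on $d$, $A$ and $J$. The argument has three steps.
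\begin{enumerate}
\item[I.] An optimal split is a hyperplane, and few points are both close to this
hyperplane and far from the mean of the cell.
\item[II.] A tiny patch of the support is therefore rarely divided, except at nodes
whose means are close to it. Only a few places in any leaf can have had much of that
treatment. It follows that a tree whose leaves have small gain would have small
error, if each leaf were allowed $J^2$ codewords.
\item[III.] Each optimal split removes the need for one codeword on both sides, at
the price of a constant factor. So the greedy procedure soon catches up with these
richer codebooks.
\end{enumerate}
We will repeatedly use the following.

\begin{lemma}
For any cell $C$:
\begin{enumerate}
\item[(a)] $p(B) \|\mu(B) - \mu(C)\|^2 \leq g(C)$ for every $B \subset C$ of positive mass.
\item[(b)] $e(C) \leq e_j(C) + j \, g(C)$ for every $j$.
\end{enumerate}
\label{lemma:gain}
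\end{lemma}
\begin{proof}
For (a), apply (\ref{eq:gain}) to the split $(B, C \setminus B)$. For (b), take an
optimal partition into at most $j$ parts $B_i$. Then
$e(C) = e_j(C) + \sum_i p(B_i) \|\mu(B_i) - \mu(C)\|^2$, and (a) bounds each term of
the sum.
\end{proof}

\subsection{Little mass lies near an optimal hyperplane}

Let $C$ be split optimally, with the notation of (\ref{eq:gain}). The {\it bisector}
is the hyperplane of points equidistant from $\mu_1$ and $\mu_2$. The next lemma
expresses the fact that nothing is gained by moving a subset from one side to the
other.

\begin{lemma}
Let $B \subset C_1$ have mass $q>0$ and mean $z$. Let $y$ be the signed distance from
$z$ to the bisector, positive on the side of $\mu_1$. Then
$$ q \cdot \frac{p_1 \|z-\mu_1\|^2 + p_2 \|z-\mu_2\|^2}{p_1+p_2} \ \leq \ 2wry .$$
\label{lemma:exchange}
\end{lemma}

In particular $y>0$ for every such $B$, so almost all of $C_1$ is strictly on the side
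of $\mu_1$. The same goes for $C_2$ and $\mu_2$. We may therefore assume that every
optimal split is made by its bisector.

\begin{lemma}
Let $0<s\leq 1$ and $0<t\leq s^{1+\nu/2}$. The points of $C$ that are within $t$ of
the bisector and at distance at least $s$ from $\mu(C)$ have total mass
$O(wt/s^{1+\nu/2})$.
\label{lemma:margin}
\end{lemma}
\begin{proof}
By symmetry it is enough to treat the set $W$ of such points in $C_1 \cap S$.

Suppose first that $r \geq 4s^{1+\nu/2}$. The mean of $W$ is within $t \leq r/4$ of
the bisector, so it is at least $r/4$ from both $\mu_1$ and $\mu_2$.
Lemma~\ref{lemma:exchange} gives $p(W) \leq 32wt/r \leq 8wt/s^{1+\nu/2}$.

Now suppose $r < 4s^{1+\nu/2}$. By Lemma~\ref{lemma:exchange} and convexity, every
$B \subset W$ of positive mass satisfies
$$ p(B) \, \|\mu(B) - \mu(C)\|^2 \ \leq \ 2wrt .$$
For covering dimension, partition $W$ into $O(s^{-d})$ sets of diameter at most $s/2$.
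Each has its mean at least $s/2$ from $\mu(C)$, and so has mass at most $8wrt/s^2$.
For Assouad dimension, take the part of $W$ whose distance from $\mu(C)$ lies in
$[2^is, 2^{i+1}s)$, for $i \geq 0$, and partition it into at most $A8^d$ sets of
diameter at most $2^{i-1}s$. Each of these has mass at most $8wrt/(4^is^2)$. In both
cases, summing gives $p(W) = O(wrt/s^{2+\nu}) = O(wt/s^{1+\nu/2})$.
\end{proof}

These bounds add up well over a tree. If a split sends a fraction $x$ of its cell to
one side, then $w = p(C)\,x(1-x)$, which is at most $p(C)$ times the binary entropy of
$x$. By the chain rule for entropy, a tree with at most $k$ leaves has
\begin{equation}
\sum_{\mbox{\scriptsize internal nodes}} w \ \leq \ \log_2 k .
\label{eq:entropy}
\end{equation}

\subsection{Each leaf is concentrated near a few points}

In this section $T$ is a 2-means tree with at most $k$ leaves, $k \geq 2$, and every
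leaf $L$ has $g(L) \leq \tau$. We write $L(x)$ for the leaf containing $x$, and $X$
for a draw from $P$.

\begin{lemma}
Let $0<s\leq 1$ and $0<t\leq s^{1+\nu/2}$. Each leaf $L$ can be given a set $Z_L$ of
at most $J$ points, one of them $\mu(L)$, so that
$$ \P\left[ \dist(X, Z_{L(X)}) \geq 4s \right]
\ = \ O\left( \frac{t \log k}{s^{1+\nu/2}} + \frac{k^{1/J} \, t^{-d} \, \tau}{s^2} \right).$$
\label{lemma:few}
\end{lemma}
\begin{proof}
Partition $S$ into at most $At^{-d}$ {\it patches} of diameter at most $t$. An internal
node $C$ is {\it near} a patch if some point of the patch is at distance less than $s$
from $\mu(C)$, and is {\it far} from it otherwise. Let $k_C$ be the number of leaves in
the subtree of $C$, and give the edge from $C$ to a child $C'$ the length
$\ln (k_C/k_{C'})$. Every path from the root to a leaf has length at most $\ln k$.

Take a point $x$ in a patch $V$, and consider the path from the root to $L(x)$.
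\begin{itemize}
\item Call $x$ {\it exposed} if some node of the path is far from $V$ and has its
bisector within $t$ of $x$.
\item The {\it cost} of $x$ is the total length of the edges of the path that leave
nodes near $V$. Call $x$ {\it cheap} if its cost is at most $(\ln k)/J$, and
{\it expensive} otherwise.
\end{itemize}
By Lemma~\ref{lemma:margin} and (\ref{eq:entropy}), the exposed points have mass
$O(t (\log k)/s^{1+\nu/2})$.

Next consider the expensive points of a leaf $L$. A node that contributes to the cost
of $x$ has its mean at distance less than $s+t \leq 2s$ from $x$. So two points of $L$
that are at least $4s$ apart draw their costs from disjoint sets of edges of the same
path. Any set of expensive points of $L$ with mutual distances at least $4s$ therefore
has fewer than $J$ members. Let $Z_L$ be a maximal such set, together with $\mu(L)$.
Every expensive point of $L$ is at distance less than $4s$ from $Z_L$.

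It remains to handle the points that are cheap and not exposed. Fix a patch $V$ and a
point $v \in V$, and walk down from the root at random as follows. At a node $C$ near
$V$, move to child $C'$ with probability $k_{C'}/k_C$. At a far node, move to the side
of the bisector that contains $v$. If $x \in V$ is not exposed, then $x$ and $v$ are on
the same side at every far node on the path of $x$. The walk thus ends at $L(x)$ with
probability $\exp(-\mbox{cost of $x$})$, which is at least $k^{-1/J}$ if $x$ is cheap.
Hence the cheap unexposed points of $V$ occupy at most $k^{1/J}$ leaves.

Now group the cheap unexposed points with $\|x - \mu(L(x))\| \geq 4s$ by patch and by
leaf. There are at most $At^{-d}k^{1/J}$ groups. The mean of each group is at least
$3s$ from the mean of its leaf, so its mass is at most $\tau/(9s^2)$ by
Lemma~\ref{lemma:gain}(a).
\end{proof}

\begin{cor}
For every $0<\sigma<1$,
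$$ \sum_{L} e_{J^2}(L) \ = \
O\left( \sigma^{-2/J} \left( \sigma^2 \log k + k^{1/J} \sigma^{-\gamma} \tau \right) \right).$$
\label{cor:rich}
\end{cor}
\begin{proof}
Put $t = \sigma^\kappa$, so that $t^{-d} = \sigma^{-\gamma}$. For $\sigma \leq s \leq 1$
we have $t \leq \sigma^2 s^{\nu/2-1}$: the worst case is $s=1$ if $\nu \leq 2$, and
$s=\sigma$ if $\nu \geq 2$. In other words,
$$ t/s^{1+\nu/2} \ \leq \ \sigma^2/s^2 \ \leq \ 1 .$$
Let $s_i = \sigma^{i/J}$, and apply Lemma~\ref{lemma:few} at $s_1, \ldots, s_J$. Give
each leaf the union of its $J$ sets, and let $Y \leq 1$ be the distance from $X$ to the
union belonging to its leaf. Then
$$ \E[Y^2] \ \leq \ 16\sigma^2 + \sum_{i=1}^J 16 s_{i-1}^2 \, \P[Y \geq 4s_i] ,$$
and the result follows because $s_{i-1}^2/s_i^2 = \sigma^{-2/J}$.
\end{proof}

The two worst cases in this proof correspond to the two examples. In the second
example the error comes from very little mass at large distances ($s$ near $1$).
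In the first it comes from all of a block's mass at distance $\sigma$.

\subsection{Each split removes the need for a center}

\begin{lemma}
If $(C_1,C_2)$ is an optimal split of $C$ and $j \geq 2$, then
$e_{j-1}(C_1) + e_{j-1}(C_2) \leq (257j)^2 \, e_j(C)$.
\label{lemma:drop}
\end{lemma}
\begin{proof}
Write $g = g(C) = wr^2$ and $\mu = \mu(C)$. If $g \leq 64 e_j(C)$, the left side is at
most $e(C) \leq (1+64j) e_j(C)$ by Lemma~\ref{lemma:gain}(b). So assume
$e_j(C) < g/64$.

Take an optimal partition of $C$ into at most $j$ parts $B_i$. Call their means $z_i$
the centers, and let $z(x)$ be the center of the part containing $x$. Let $y(\cdot)$
be signed distance to the bisector, positive on the side of $\mu_1$. We have
$\int_{C_1} y(x) \, dP = p_1r/2$. Since $g \leq p_1r^2$, Cauchy-Schwarz gives
$$ \int_{C_1} y(z(x)) \, dP \ \geq \ \frac{p_1r}{2} - \sqrt{p_1 e_j(C)}
\ \geq \ \frac{3p_1r}{8} .$$
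Call $z_i$ {\it remote} if $\|z_i - \mu\| > 32jr$. As $|y(\mu)| \leq r/2$,
Lemma~\ref{lemma:gain}(a) shows that a remote center satisfies
$$ p(B_i) \, |y(z_i)| \ \leq \ 2p(B_i) \|z_i-\mu\|
\ \leq \ \frac{2g}{\|z_i-\mu\|} \ \leq \ \frac{p_1r}{16j} .$$
The remote centers thus contribute at most $p_1r/16$ to the integral. So some center
$z^+$ that is not remote has $y(z^+) \geq r/4$. By symmetry, some center $z^-$ that is
not remote has $y(z^-) \leq -r/4$. These two are at most $64jr$ apart.

Every $x \in C_1$ is at least $r/4$ from $z^-$, and so
$\|x - z^+\| \leq (1+256j) \|x - z^-\|$. We can therefore serve $C_1$ without $z^-$,
and likewise $C_2$ without $z^+$, while increasing each distance by a factor of at most
$257j$.
\end{proof}

\begin{cor}
For each $j$ there is an integer $K_j$ with the following property. Let $C$ be a node
of a 2-means tree all of whose leaves $L$ have $g(L) \leq \tau$. Then the leaves in the
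subtree of $C$ have total error at most $K_j (e_j(C) + \tau)$.
\label{cor:catchup}
\end{cor}
\begin{proof}
Use induction on $j$, with $K_1 = 1$. If $C$ is a leaf, its error is at most
$e_j(C) + j\tau$ by Lemma~\ref{lemma:gain}(b). Otherwise, apply the case $j-1$ to its
two children. By Lemma~\ref{lemma:drop}, the total is at most
$K_{j-1} ( (257j)^2 e_j(C) + 2\tau )$.
\end{proof}

\subsection{The rate of the greedy tree}

We can now prove Theorem~\ref{thm:upper}. Let $T_n$ be the output of
{\sc GreedyTree}$(P,n)$ along one run, let $E_n \leq 1$ be its error, and let $\tau_n$
be the largest value of $g$ on its leaves. Then $\tau_n = E_n - E_{n+1}$, so
\begin{equation}
\mbox{for all $m,n \geq 1$, some $i \in [m, m+n)$ has $\tau_i \leq E_m/n$.}
\label{eq:pigeon}
\end{equation}

Fix $0<\sigma<1/2$ and $n \geq 1$. Choose $i \in [n,2n)$ with $\tau_i \leq E_n/n$, and
let $F$ be the sum of $e_{J^2}(L)$ over the leaves of $T_i$. By Corollary~\ref{cor:rich},
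$$ F \ = \ O\left( \sigma^{-2/J} \left( \sigma^2 \log 2n + n^{1/J-1} \sigma^{-\gamma} E_n \right) \right).$$
Write $K = K_{J^2}$. For any $m \geq 2n$, (\ref{eq:pigeon}) provides
$i' \in [m, m+4Kn)$ with $\tau_{i'} \leq E_m/(4Kn)$. Apply Corollary~\ref{cor:catchup}
in the tree $T_{i'}$ to each of the fewer than $2n$ leaves of $T_i$. This gives
$$ E_{m+4Kn} \ \leq \ E_{i'} \ \leq \ KF + 2nK\tau_{i'} \ \leq \ KF + E_m/2 .$$
Start from $m=2n$ and repeat this $h = \lceil 2\log_2(1/\sigma) \rceil$ times. With
$\Lambda = 2+4Kh = O(\log (1/\sigma))$, we obtain $E_{\Lambda n} \leq 2KF + \sigma^2$.

Now let $\beta = (\gamma+3/J)/(1-1/J)$ and $n_0 = \lceil \sigma^{-\beta} \rceil$.
For $n \geq n_0$ we have $n^{1/J-1}\sigma^{-\gamma} \leq \sigma^{3/J}$. Hence, for
$n_0 \leq n \leq \Lambda^{2J} n_0$,
$$ E_{\Lambda n} \ = \ O\left( \sigma^{2-2/J} \log (1/\sigma) + \sigma^{1/J} E_n \right).$$
Applying this $2J$ times yields
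$E_{\Lambda^{2J} n_0} = O(\sigma^{2-2/J} \log (1/\sigma))$.

Given $k$, choose $\sigma = k^{-1/(\beta+1/J)}$. Once $k$ exceeds a constant, we have
$\sigma<1/2$ and $\Lambda^{2J} n_0 \leq k$, and therefore
$$ E_k \ = \ O\left( k^{-(2-2/J)/(\beta+1/J)} \log k \right).$$
As $J \to \infty$ the exponent tends to $-2/\gamma$, and the theorem follows.

\section{Appendix I: Deferred proofs}

\subsection{Proof of Lemma~\ref{lemma:peel}}

The two means of an optimal split have cost at most
$e(U)+e(V) \leq \delta^2 \min(p(U),p(V))$. So one of them, $z$, is within $\delta$ of
some point of $U$. It is then within $2\delta$ of all of $U$, and more than $3\delta$
from all of $V$. Likewise one of them, $z'$, is within $2\delta$ of all of $V$ and more
than $3\delta$ from all of $U$. Thus $z \neq z'$. An optimal split assigns almost every
point to its nearer mean, so the split is $(U,V)$.

\subsection{Proof of Lemma~\ref{lemma:assouad}}

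Let $S_h$ be the set of points of generation $h$. For $0 \leq n \leq h+1$, a
{\it cylinder of depth $n$} is a subset of $S_h$ obtained by fixing the signs
$\xi_{j,i}$ with $h-n<j\leq h$. Its diameter is at most $4 \cdot 20^{-h}\omega^n$, and
at depth $h+1$ it is a single point. Distinct cylinders of depth $n \geq 1$ are at least
$2 \cdot 20^{-h}\omega^{n-1}/b$ apart.

Take $t \leq R$ and a set $W \subset S_h$ of diameter at most $R$, with more than one
point. Let $n$ be the depth of the smallest cylinder containing $W$. Then $W$ meets two
cylinders of depth $n+1$, so $4 \cdot 20^{-h}\omega^n \leq 2bR$. Let $m$ be the least
integer with $2bR\omega^m \leq t$. Descending $m$ further levels, or to single points if
these come first, covers $W$ by at most
$$ 2^{bm} \ = \ \omega^{-dm} \ \leq \ A'(R/t)^d, \qquad A' = 2^b(2b)^d, $$
sets of diameter at most $t$.

Now let $W$ be any subset of the support of diameter at most $R$. By (\ref{eq:norm}),
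$S_h$ is at least $0.9 \cdot 20^{-h}$ from the rest of the support. So if $W$ meets some
$S_h$ with $20^{-h} > 2R$, it lies inside $S_h$ and we are done. Otherwise, the
generations with $4 \cdot 20^{-h} \leq t$, together with the origin, form one set of
diameter at most $t$. Each remaining generation with $20^{-h} \leq 2R$ needs at most
$A'(4 \cdot 20^{-h}/t)^d$ sets. These numbers form a geometric series, whose sum is at
most $A'(8R/t)^d/(1-20^{-d})$.

\subsection{Proof of Lemma~\ref{lemma:exchange}}

If $q = p_1$, then $z = \mu_1$ and $y = r/2$, and both sides equal $wr^2$. Otherwise,
move $B$ from $C_1$ to $C_2$. By (\ref{eq:gain}),
\begin{eqnarray*}
e(C_1) & = & e(C_1 \setminus B) + e(B) + \frac{qp_1}{p_1-q} \, \|z-\mu_1\|^2, \\
e(C_2 \cup B) & = & e(C_2) + e(B) + \frac{qp_2}{p_2+q} \, \|z-\mu_2\|^2 .
\end{eqnarray*}
The move cannot lower the total error, so
$(1+q/p_2) \|z-\mu_1\|^2 \leq (1-q/p_1) \|z-\mu_2\|^2$. That is,
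$$ q \left( \frac{\|z-\mu_1\|^2}{p_2} + \frac{\|z-\mu_2\|^2}{p_1} \right)
\ \leq \ \|z-\mu_2\|^2 - \|z-\mu_1\|^2 \ = \ 2ry .$$
Multiplying by $w$ gives the lemma.

\section{Appendix II: Random splits under covering dimension}

In both parts, $S$ is partitioned into at most $At^{-d}$ patches of diameter at most $t$,
and random directions are drawn from $N(0,I_D)$. Constants in $O(\cdot)$ may depend on
$d$, $A$, $c$ and $\epsilon$.

\subsection{Proof of Proposition~\ref{prop:random}(a)}

Pick a leaf $L$ uniformly at random and draw $X,X'$ independently from it. The expected
error is $\frac12 \E\|X-X'\|^2$. Let $n(C)$ be the number of splits by distance above a
node $C$.

By Lemma 4 of \cite{DF08}, a split by distance multiplies the expected squared diameter
by at most $\zeta = 1/2+2/c < 1$. Other splits do not increase it. So
$\E[\zeta^{-n(L)} \, \mathrm{diam}(L)^2] \leq 1$, and the leaves with $n(L) > \ell/8$
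contribute at most $\zeta^{\ell/8}$ to $\E\|X-X'\|^2$.

Fix patches $V,V'$ at distance at least $\Gamma t$, where $\Gamma$ is a large absolute
constant, and fix $v \in V$ and $v' \in V'$. Put $y_C = p(V \cap C)\,p(V' \cap C)$.
Suppose $y_C>0$ and a split of $C$ sends fractions $x,x'$ of these two masses to the
left. The values of $y^{1/4}$ at the children then add up to $y_C^{1/4}$ times
$$ \phi \ = \ (xx')^{1/4} + ((1-x)(1-x'))^{1/4} \ \leq \ 2 .$$
Consider a split along a random direction $U$. By Chebyshev's and Markov's inequalities,
with probability at least $1-\Gamma^{-1/2}$, all but a fraction $\Gamma^{-1/2}$ of
$V \cap C$ projects to within $t\sqrt{\Gamma}$ of $U \cdot v$. The same holds for $V'$.
The two intervals are disjoint with probability at least $1-2\Gamma^{-1/2}$. When all
three events occur, the threshold misses one of the intervals, and so
$\phi \leq 1+\Gamma^{-1/8}$. Hence $\E\phi \leq 2^{1/4}$ for large $\Gamma$. By induction
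on the levels,
$$ \E \sum_L 2^{-n(L)} y_L^{1/4} \ \leq \ 2^{\ell/4} .$$
Every leaf has mass $2^{-\ell}$, so $y_L \leq 2^{-3\ell/2} y_L^{1/4}$. Therefore
$$ \P[X \in V,\ X' \in V',\ n(L) \leq \ell/8]
\ = \ \E \sum_{L: \, n(L) \leq \ell/8} 2^\ell y_L
\ \leq \ 2^{-\ell/2} \cdot 2^{\ell/8} \cdot 2^{\ell/4} \ = \ k^{-1/8} .$$
Summing over pairs of patches,
$$ \E\|X-X'\|^2 \ \leq \ (\Gamma+2)^2t^2 + A^2t^{-2d}k^{-1/8} + \zeta^{\ell/8} .$$
It remains to take $t = k^{-1/(16(d+1))}$.

\subsection{Proof of Proposition~\ref{prop:random}(b)}

This is a standard dimension reduction argument. Fix a small $\eta>0$, let
$m = \lceil (d+2)/\eta \rceil$, and map $x$ to $(U_1 \cdot x, \ldots, U_m \cdot x)$ using
independent random directions. Lay a grid of side $s = t^{1-\eta}$ on $\R^m$. Choose a
representative of each patch, and let it mark the cube containing its image and all the
neighboring cubes. This marks $O(t^{-d})$ cubes.

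Cut along the first coordinate at the faces of all marked cubes. Within each resulting
slab, cut along the second coordinate at the faces of the marked cubes in that slab, and
so on. Each marked cube accounts for at most $2m$ cuts, so this is a tree of hyperplane
splits with $O(t^{-d})$ leaves, in which every marked cube is a leaf. The codeword of a
marked cube is any representative that marked it. The other leaves use any point of $S$.

Let $x \in S$ have representative $v$. Except with probability
$2m \exp(-t^{-2\eta}/2) = O(t^2)$, all $m$ projections of $x-v$ are less than $s$ in
absolute value, and then $x$ falls in a cube marked by $v$. In that case its codeword $v'$
has $|U_i \cdot (v'-v)| \leq 3s$ for all $i$. The probability that any representative
farther than $t^{1-2\eta}$ from $v$ does this is at most
$At^{-d}(3t^{\eta})^m = O(t^2)$. So the expected error is $O(t^{2-4\eta})$. Choose $t$ of
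order $k^{-1/d}$ and $\eta \leq \epsilon d/4$.

\end{document}
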